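# A Short Analysis of SHIV

Claude

*Autonomous unpublished manuscript*

## I. Problem Statement

Our aim is a short, self-contained proof of the loss guarantee for SHIV [5], a variant of DAgger [7] that requests labels only at states it considers risky. The guarantee is Theorem 4.4 of Laskey, Mahler, Pokorny, Dragan and Goldberg [4], and theirs is the only proof we know. It assumes that SHIV has no regret on all visited states, including those it never labels. The truth of the theorem depends on that assumption.

1. With the assumption, the bound holds exactly as printed and has a two-line proof (Theorem 4.1).
2. SHIV need not satisfy the assumption. Without it, **the printed bound is false** (Proposition 5.1).
3. Our main proof does without the assumption and gives a corrected bound whose constant term is sharp (Theorem 4.3). It uses no regret bound and no result about DAgger.

The idea behind the third result is that a queried state becomes a training state, so the training error already controls the next policy's loss there.

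**Policies and State Densities.** States $\mathbf x\in\mathcal X$ and controls $\mathbf u\in\mathcal U$ are Euclidean vectors, and the dynamics are Markovian. The supervisor follows a policy $\tilde\pi:\mathcal X\to\mathcal U$. The learner chooses among policies $\pi_\theta$, with $\theta$ in a convex set $\Theta\subseteq\mathbb R^d$. We write $\theta_i$ for its choice at iteration $i$, and $p_i$ for the distribution of the state under $\pi_{\theta_i}$, averaged over times $1,\dots,T$.

**Objective.** The surrogate loss, and its expectation under the learner's own states, are

$$l(\theta,\mathbf x)=\|\pi_\theta(\mathbf x)-\tilde\pi(\mathbf x)\|^2,\qquad J_i=E_{p_i}[l(\theta_i,\mathbf x)].$$

We want one of the first $N$ policies to have small loss. As in the proof in [4], the quantity to bound is $\min_{i\le N}J_i$.

## II. Risky and Safe States

SHIV measures risk with a One Class SVM [9], using a parameter $\nu\in(0,1)$ and the kernel $k(\mathbf x,\mathbf y)=e^{-\|\mathbf x-\mathbf y\|^2/\sigma^2}$ with feature map $\Phi$. Given states $\mathbf y_1,\dots,\mathbf y_n$, the SVM chooses a score $s(\mathbf x)=\langle w,\Phi(\mathbf x)\rangle$ and an offset $\rho$ that minimize

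$$\frac12\|w\|^2+\frac1{\nu n}\sum_{j=1}^n\max\{0,\rho-s(\mathbf y_j)\}-\rho .$$

The dual problem [9] gives

$$s(\mathbf x)=\sum_j\alpha_jk(\mathbf x,\mathbf y_j),\qquad \alpha_j\ge0,\qquad\sum_j\alpha_j=1. \tag{1}$$

With infinitely many samples, the sum becomes an integral against a probability measure on the training states. Optimality in $\rho$ makes $\rho$ a $\nu$-quantile of the training scores. These lie in $(0,1]$, so $0<\rho\le1$.

SHIV fits this SVM to the training states whose loss is within a user-set threshold. It fits a second SVM to the remaining training states. A state is *safe* if $s(\mathbf x)>\rho$ and the second SVM rejects it. All other states are *risky*. An SVM with no data rejects every state.

## III. The SHIV Algorithm

Like [4] and [7], we work with infinitely many trajectories per iteration. The dataset at iteration $i$ is then a finite measure $m_i$, with support $\mathcal D_i$ and total mass $M_i>0$. The demonstrations supply $m_1$. Zero-mean label noise adds only a constant to the expected squared loss, so we omit it.

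### A. Step 1

The learner fits the current dataset:

$$\theta_i=\arg\min_{\theta\in\Theta}F_i(\theta),\qquad F_i(\theta)=\int l(\theta,\mathbf x)\,dm_i(\mathbf x). \tag{2}$$

It then fits the SVMs, obtaining an offset $\rho_i$ and a set $Q_i$ of risky states. If the first SVM has no data, we put $\rho_i=1$.

### B. Step 2

The policy $\pi_{\theta_i}$ is rolled out, and the supervisor labels the risky states it visits. Thus $m_{i+1}=m_i+\mathbf 1_{Q_i}\,p_i$, and

$$F_{i+1}=F_i+f_i,\qquad f_i(\theta)=\int_{Q_i}l(\theta,\mathbf x)\,dp_i(\mathbf x). \tag{3}$$

## IV. Theoretical Analysis

We first treat the theorem under DAgger's no-regret assumption and then analyze SHIV directly. Throughout, as in [4], the supervisor and all learned policies are $L$-Lipschitz in the state. Define

$$\epsilon_N=\inf_{\theta\in\Theta}\frac1N\sum_{i=1}^NE_{p_i}[l(\theta,\mathbf x)],\qquad \eta_N=\max_{i\le N}\sup_{\mathbf x\in\mathcal D_i}l(\theta_i,\mathbf x),\qquad \rho=\min_{i\le N}\rho_i .$$

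These are the best loss in hindsight, the largest training error and the smallest offset. The proof in [4] applies a single $\eta_N$ and a single $\rho$ to every iteration, which is why we take the worst values.

Theorem 4.4 of [4] asserts that, for $N$ of order $T$,

$$\min_{i\le N}J_i\le\epsilon_N+\eta_N+2L\sigma^2\log\frac1{\nu\rho}+O(1/T). \tag{4}$$

**DAgger Analysis.** The no-regret assumption of [7] is

$$\frac1N\sum_{i=1}^NJ_i\le\epsilon_N+\gamma_N . \tag{5}$$

The proof of Theorem 4.4 in [4] takes Eq. 5 to hold for SHIV's policies, with $\gamma_N=O(1/T)$, in the last line of its first display. Once this is granted, neither of its lemmas is needed.

*Theorem 4.1:* If Eq. 5 holds with $\gamma_N=O(1/T)$, then Eq. 4 holds.

*Proof:* A minimum is at most an average, so $\min_iJ_i\le\epsilon_N+\gamma_N$. The other two terms of Eq. 4 are nonnegative, because $\eta_N\ge0$ and $\nu\rho\le1$. ■

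This is the averaging argument of [7], and it leaves all the difficulty inside Eq. 5. DAgger satisfies Eq. 5 because it trains on all of $p_i$, whereas SHIV trains only on the part in $Q_i$. From here on we do not assume Eq. 5.

**SHIV Analysis.** In [4] the loss is assumed strongly convex and bounded over the policy class. We use the standard precise form of the hypothesis behind DAgger's rate (see [6] and [3, Assumption 3]): for every $\mathbf x$, the function $\theta\mapsto l(\theta,\mathbf x)$ is $\mu$-strongly convex and $G$-Lipschitz on $\Theta$.

The Lipschitz condition in $\theta$ is implicit in [4], through the regret rate it imports. If $\pi_\theta$ is affine in $\theta$, the condition follows from boundedness, since uniformly bounded affine maps on $\Theta$ are uniformly Lipschitz there.

Set

$$R=\sigma\sqrt{\log(1/\rho)},\qquad B=\big(\sqrt{\eta_N}+2LR\big)^2 .$$

*Lemma 4.2:* If $\mathbf x$ is safe at iteration $i\le N$, then $l(\theta_i,\mathbf x)\le B$.

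*Proof:* By Eq. 1, the score of $\mathbf x$ is an average of kernel values. The score exceeds $\rho$, so some $\mathbf y\in\mathcal D_i$ has $k(\mathbf x,\mathbf y)>\rho$, that is, $\|\mathbf x-\mathbf y\|<R$. The map $\pi_{\theta_i}-\tilde\pi$ is $2L$-Lipschitz and has norm at most $\sqrt{\eta_N}$ at $\mathbf y$. Its norm at $\mathbf x$ is therefore at most $\sqrt{\eta_N}+2LR$. ■

*Theorem 4.3:* For every $N\ge2$, SHIV satisfies

$$\min_{i\le N}J_i\le\Big(\sqrt{\eta_N}+2L\sigma\sqrt{\log(1/\rho)}\Big)^2+\frac{8G^2}{\mu(N-1)} . \tag{6}$$

In particular, the last term is $O(1/T)$ for $N=T+1$.

*Proof:* For $i<N$, let $q_i=p_i(Q_i)=M_{i+1}-M_i$ and $\delta_i=\|\theta_{i+1}-\theta_i\|$.

Under $p_i$, almost every risky state belongs to $\mathcal D_{i+1}$. At such a state $\theta_{i+1}$ has loss at most $\eta_N\le B$, so $\theta_i$ has loss at most $B+G\delta_i$. Lemma 4.2 covers the safe states. Hence

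$$J_i\le B+Gq_i\delta_i .$$

To bound $\delta_i$, note that

$$\tfrac12\mu M_{i+1}\delta_i^2\le F_{i+1}(\theta_i)-F_{i+1}(\theta_{i+1})\le f_i(\theta_i)-f_i(\theta_{i+1})\le Gq_i\delta_i .$$

The first inequality holds because $\theta_{i+1}$ minimizes the $\mu M_{i+1}$-strongly convex function $F_{i+1}$. The second uses Eq. 3 and $F_i(\theta_i)\le F_i(\theta_{i+1})$. The third holds because $f_i$ is $Gq_i$-Lipschitz. So $\delta_i\le 2Gq_i/(\mu M_{i+1})$, and

$$J_i\le B+\frac{2G^2}{\mu}\cdot\frac{q_i^2}{M_{i+1}} . \tag{7}$$

Finally, since $q_i=M_{i+1}-M_i\in[0,1]$,

$$\sum_{i<N}\frac{q_i}{\sqrt{M_{i+1}}}\le2\sum_{i<N}\big(\sqrt{M_{i+1}}-\sqrt{M_i}\big)\le2\sqrt{M_N-M_1}\le2\sqrt{N-1}.$$

Some $i<N$ therefore has $q_i^2/M_{i+1}\le4/(N-1)$. Substituting this in Eq. 7 gives Eq. 6. ■

If risky states at time $0$ are also labeled, let $f_i$ be the loss on all the added data and let $q_i\le2$ be its mass. The same proof then gives Eq. 6 with $16$ in place of $8$.

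## V. Discussion of Analysis

**Comparison with the Printed Bound.** Eq. 6 contains neither $\epsilon_N$ nor $\log(1/\nu)$. It also needs only $O(T)$ iterations, where the DAgger theorem invoked in [4] needs $\tilde O(T)$. On the other hand, it is quadratic in $L$ and has a cross term. Expanding $B$ shows that Eq. 6 implies Eq. 4 whenever

$$2R\sqrt{\eta_N}+(2L-1)R^2\le\sigma^2\log(1/\nu).$$

The difference comes from [4, Lemma 4.2], which asserts

$$l(\theta_i,\mathbf x)\le\eta_N+2L\operatorname{dist}(\mathbf x,\mathcal D_i)^2. \tag{8}$$

On any problem where Eq. 8 holds, our proof runs with $B=\eta_N+2LR^2$ and yields Eq. 4 without assuming Eq. 5. However, the derivation of Eq. 8 applies the triangle inequality to squared norms and leaves $L$ unsquared. The next result shows that no other argument can recover Eq. 4 in general.

*Proposition 5.1:* There is a three-state problem, independent of $N$ and $T$, that has bounded loss, satisfies the hypotheses of Theorem 4.3, and for all $N$, $T$ and $i\le N$ gives

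$$J_i=4.41,\qquad \epsilon_N+\eta_N+2L\sigma^2\log\frac1{\nu\rho}<3.5 .$$

There are also such problems in which $J_i$ is constant in $i$ and $J_i/B$ is arbitrarily close to $1$.

*Proof:* Choose $a,L>0$ and $0<b\le La$. Put $\kappa=e^{-a^2/\sigma^2}$ and suppose that

$$\kappa>\tfrac12(1+\kappa^4). \tag{9}$$

Let $\mathcal X=\{-a,0,a\}$ and $\mathcal U=\mathbb R$, with the initial state uniform on $\{\pm a\}$. The control $0$ leaves the state unchanged, and every other control sends it to $0$. With $h(x)=L(a-|x|)$, define

$$\tilde\pi=-h,\qquad\pi_\theta=(1-2\theta)h+(1+\theta)b,\qquad\theta\in[0,1].$$

All these policies are $L$-Lipschitz. The losses are

$$l(\theta,\pm a)=(1+\theta)^2b^2,\qquad l(\theta,0)=\big(2(1-\theta)La+(1+\theta)b\big)^2 .$$

They are bounded, Lipschitz and $2b^2$-strongly convex in $\theta$. Set SHIV's loss threshold to at least $b^2$.

The supervisor never moves, so $m_1$ is uniform on $\{\pm a\}$ and $\theta_1=0$. Both training states meet the threshold, so the second SVM has no data. By symmetry, the first SVM has weights $(\frac12,\frac12)$. Both training scores equal $\frac12(1+\kappa^4)$, which is therefore $\rho_1$. The state $0$ has score $\kappa$, so it is safe by Eq. 9.

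The learner applies the control $b\ne0$, reaches $0$ at time $1$ and stays there. Hence it adds no data. (Labeling the states at time $0$ would only rescale $m_1$.) Every iteration thus repeats the first, and

$$J_i=(b+2La)^2,\qquad\eta_N=b^2,\qquad\epsilon_N\le l(1,0)=4b^2,\qquad\rho=\tfrac12(1+\kappa^4).$$

For the first claim, take $a=L=1$, $b=0.1$, $\sigma^2=2$ and $\nu=3/4$. Then $\kappa=0.606\ldots$ and $\rho=0.567\ldots$, so Eq. 9 holds. We get $J_i=4.41$, while

$$\epsilon_N+\eta_N+2L\sigma^2\log\frac1{\nu\rho}\le0.05+4(0.86)<3.5 .$$

For the second claim, write $\kappa-\rho=\frac12(1-\kappa)(\kappa^3+\kappa^2+\kappa-1)$. Increase $a$ so that $\kappa$ decreases toward the real root $0.543\ldots$ of the cubic. Eq. 9 continues to hold and $\kappa-\rho\to0$. Therefore $R/a\to1$ and $J_i/B\to1$. ■

The first example violates Eq. 8, and its average regret in Eq. 5 is at least $4.37$ for every $N$. Since $L=1$, reading $L$ as a squared Lipschitz constant does not rescue Eq. 4. Since all iterations coincide, neither does evaluating the policy, $\eta_N$ or $\rho$ at a different iteration. For any other value of $\nu$, a large enough $L$ gives a violation.

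**Other Learners.** Step 1 may be replaced by any learner whose average regret on the labeled losses $f_i$ is at most $\gamma_N$. Lemma 4.2 gives $J_i\le B+f_i(\theta_i)$, and $f_i(\theta)\le E_{p_i}[l(\theta,\mathbf x)]$ for every $\theta$. Averaging over $i$ gives $\min_iJ_i\le\epsilon_N+\gamma_N+B$, with no convexity assumption.

**Earlier Work.** The split into safe and risky states, and the comparison of a safe state with a nearby training state, come from [4]. Bounding an RBF score through the nearest training point also appears in open set recognition [8]. Using $\sum_j\alpha_j=1$ reduces the chain of constrained maximizations in [4, Lemma 4.3] to one step and removes $\nu$.

The estimate for $\delta_i$ is the standard stability argument for strongly convex minimization [2], here a weighted form of the one in [6, Lemma 26]. Cheng and Boots [3] use such estimates in imitation learning. The telescoping sum of square roots is a standard device from adaptive online learning [1]. What we add to the proof is the use of the next iteration's training error on the risky states, which removes the comparison with a best policy in hindsight.
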